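# Exceptional Families and the Solvability of Feasible Complementarity Problems with Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether convexity of the component functions can replace strict feasibility in the existence theory of the nonlinear complementarity problem. Let $f$ be continuous on $\mathbb R^n_+$, with components that are convex over a convex set $\mathbb R^n_+\setminus D$, where $D$ is compact. We prove that feasibility implies solvability if $f$ is a quasi-$P_*$-map or a $P(\tau,\alpha,\beta)$-map with $\alpha<1$. These classes contain the monotone, pseudomonotone, quasimonotone and $P_*$-maps. If $f$ is monotone, the problem is solvable exactly when the rows that are affine outside $D$ are feasible. An analogous criterion holds for the implicit problem of a monotone couple $(f,g)$ with convex components on $\mathbb R^n$, provided that $g$ is a homeomorphism of $\mathbb R^n$. Examples show that neither concavity nor quasiconvexity can replace convexity.

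**Key words:** Complementarity problem; Feasibility; Exceptional family of elements; Recession function; Generalized monotonicity

## 1. Introduction

Given a continuous mapping $f:\mathbb R^n_+\to\mathbb R^n$, the complementarity problem $NCP(f)$ asks for a point with

$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0 .$$

A point satisfying the two inequalities is *feasible*, and it is *strictly feasible* if moreover $f(x)>0$. Much of complementarity theory concerns the passage from a feasible point to a solution.

For affine maps this passage is well understood. Feasibility implies solvability for positive semidefinite matrices (Cottle [2]), for $P_*$ and row sufficient matrices [3, 10], and for affine pseudomonotone maps (Gowda [4]). Moré [12] obtained the same conclusion for certain nonlinear maps, including the strictly monotone and the off-diagonally antitone ones. However, Megiddo [11] found a monotone problem which is feasible and has no solution. The general nonlinear theorems therefore assume *strict* feasibility. They were proved for monotone maps by Moré [12], for pseudomonotone maps by Karamardian [9], and for quasimonotone maps by Hadjisavvas and Schaible [5]. Zhao and Isac [16] extended them to quasi-$P_*$-maps and $P(\tau,\alpha,\beta)$-maps.

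Our question comes from a different line of work. Smith [15] and Isac, Bulavski and Kalashnikov [7] showed that an unsolvable problem has an exceptional family of elements. Isac and Obuchowska [8] examined these families for maps with convex components. Obuchowska [13] required convexity only outside a compact set, and derived sufficient conditions for solvability from the recession cones of the components. This class lies between the affine maps and the general ones, which leads to the following question.

*Can Megiddo's phenomenon occur when the components are convex?*

Convexity does not look helpful here, since it makes the constraints $f_i(x)\ge0$ reverse convex. Nevertheless the answer is no, and it remains no throughout both classes of Zhao and Isac (Theorems 2.1 and 2.2). For the maps of [13], this removes the strictness assumption from each of the general theorems quoted above. It also extends the affine results for positive semidefinite, $P_*$ and pseudomonotone problems. No differentiability is assumed. For monotone maps we prove more: only the affine rows can obstruct solvability (Theorems 3.1 and 3.2). We are not aware of earlier results of either kind for maps with convex components.

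Two ingredients are borrowed. The fact that the limit direction of an exceptional family is a recession direction of the active components is in [13, Corollary 2.2]. The comparison of an exceptional family with a feasible point is the method of [16]. The main new step is Lemma 2.4, which bounds the recession function from *below* in the limit direction.

Section 2 contains the existence theorems. Section 3 gives the linear programming test for monotone problems, explicit and implicit. Examples are collected in Section 4, and Section 5 concludes.

We write $I=\{1,\dots,n\}$, $a^{\pm}=\max\{\pm a,0\}$, and $e_j$ for the $j$-th unit vector. The norm is Euclidean. For $T\subset I$, the symbol $\mathbb R^T$ denotes the subspace of vectors supported in $T$, and $v_T$ is the part of $v$ indexed by $T$. Inequalities between vectors are componentwise.

## 2. Exceptional Families of Elements for Generalized Monotone Functions

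Throughout this section $f:\mathbb R^n_+\to\mathbb R^n$ is continuous and satisfies the assumption of [13]:

**(C)** *There is a compact, possibly empty, set $D$ such that $\Omega=\mathbb R^n_+\setminus D$ is convex and every $f_i$ is convex over $\Omega$.*

The set $\Omega$ is relatively open in $\mathbb R^n_+$. It is convex and contains all nonnegative vectors of large norm, so $\Omega+\mathbb R^n_+\subset\Omega$.

We use the following standard facts [14, Sections 8 and 12], applied to the restriction of $f_i$ to the closure of $\Omega$. The function $f_i$ has an affine minorant on $\Omega$. For $0\ne d\ge0$ the limit

$$f_i^\infty(d)=\lim_{t\to\infty}f_i(x+td)/t\in(-\infty,+\infty]$$

exists and does not depend on $x\ge0$. If $f_i^\infty(d)\le0$, then $f_i$ is nonincreasing in the direction $d$ from every point of $\Omega$. This is the case whenever $d=\lim x^r/\|x^r\|$ with $x^r\in\Omega$, $\|x^r\|\to\infty$ and $f_i(x^r)\le0$. Note also that if a combination of convex functions with positive coefficients is affine on a convex set, then each of them is affine there.

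DEFINITION 2.1. [7]. A family $\{x^r\}_{r>0}\subset\mathbb R^n_+$ with $\|x^r\|\to\infty$ is an *exceptional family of elements* (EFE) for $f$ if there are numbers $\mu_r>0$ such that $f_i(x^r)=-\mu_rx_i^r$ when $x_i^r>0$, and $f_i(x^r)\ge0$ when $x_i^r=0$.

LEMMA 2.1. [7]. *If the complementarity problem of a continuous mapping has no solution, then the mapping has an EFE.*

For a fixed $\tau\ge0$ put

$$\pi(x,y)=\sum_{i\in I}\big[(y_i-x_i)(f_i(y)-f_i(x))\big]^+,$$

$$\Phi(x,y)=\langle y-x,f(y)-f(x)\rangle+\tau\pi(x,y),\qquad \Psi(x,y)=\langle y-x,f(y)\rangle+\tau\pi(x,y).$$

Thus $\Psi(x,y)=\Phi(x,y)+\langle y-x,f(x)\rangle$.

DEFINITION 2.2. [16]. (i) $f$ is a *quasi-$P_*$-map* if, for some $\tau\ge0$ and all $x,y\ge0$,

$$\langle y-x,f(x)\rangle>0\ \Longrightarrow\ \Psi(x,y)\ge0 .$$

(ii) $f$ is a *$P(\tau,\alpha,\beta)$-map*, where $\tau,\beta\ge0$ and $0\le\alpha<1$, if $\Phi(x,y)\ge-\beta\|y-x\|^\alpha$ for all $x,y\ge0$.

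In [16], condition (ii) is written with the largest and the smallest of the $n$ products. That form implies ours after a change of $\tau$ and $\beta$. Condition (i) with $\tau=0$ is quasimonotonicity. Condition (ii) with $\beta=0$ defines the $P_*$-maps, and with $\beta=\tau=0$ the monotone maps.

Both classes satisfy

$$\langle y-x,f(x)\rangle>0\ \Longrightarrow\ \Psi(x,y)\ge-\beta\|y-x\|^\alpha, \tag{1}$$

with $\beta=0$ in case (i).

From any EFE we can extract a sequence $x^1,x^2,\dots$ in $\Omega$ whose members have a common support $S$, and for which $s_r=\|x^r\|\to\infty$ and $x^r/s_r\to d$. We call it a *normalized EFE* and write

$$T=\operatorname{supp}d\subset S,\qquad c=f^\infty(d),\qquad h(x)=\langle d,f(x)\rangle .$$

Since $f_S(x^r)<0$, we have

$$c_S\le0,\qquad h(x^r)<0. \tag{2}$$

An affine minorant of one $f_i$ with $i\in T$ shows that the $\mu_r$ have an upper bound $\bar\mu$. Hence

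$$f(x^r)\ge-\bar\mu x^r . \tag{3}$$

Finally, Definition 2.1 gives

$$\langle y-x^r,f(x^r)\rangle\ge\mu_r\big(s_r^2-\langle x^r,y\rangle\big)>0\qquad\text{if } y\ge0,\ \|y\|<s_r. \tag{4}$$

LEMMA 2.2. *Let $f$ satisfy (1) and have a normalized EFE. Then $f_T(\bar x)=0$ at every feasible point $\bar x$.*

*Proof.* If $x_i^r>\bar x_i$, then $f_i(x^r)<0\le f_i(\bar x)$, so the $i$-th term of $\pi(x^r,\bar x)$ vanishes. The remaining terms are bounded by (3). Therefore $\Psi(x^r,\bar x)/s_r\to-h(\bar x)$. By (1) and (4) this limit is nonnegative. Since $f(\bar x)\ge0$, the claim follows. □

The next lemma does not involve an EFE. We use the convention $0\cdot\infty=0$.

LEMMA 2.3. *Let $0\ne d\ge0$, define $T$, $c$, $h$ as above, and assume $c_T\le0$. Suppose that $z\ge0$ and $y\in\Omega$ satisfy*

$$f_T(y)\le f_T(z),\qquad (y_k-z_k)c_k\le0\quad(k\notin T). \tag{5}$$

*Then, as $t\to\infty$,*

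$$\Psi(z,y+td)\le t\,h(y)+o(t),\qquad \Phi(z,y+td)\le t\,\big(h(y)-h(z)\big)+o(t).$$

*Proof.* Let $k\in T$. For large $t$ we have $y_k+td_k>z_k$ and $f_k(y+td)\le f_k(y)\le f_k(z)$. So the index $k$ contributes nothing to $\pi$, and at most $td_kf_k(y)+O(1)$ to $\Psi$.

For $k\notin T$, the quotient $(y_k-z_k)f_k(y+td)/t$ tends to $(y_k-z_k)c_k\le0$, so the contribution of $k$ is at most $o(t)$. This proves the first estimate. The second follows by subtracting $\langle y+td-z,f(z)\rangle$. □

For affine $f$, the vector $c$ equals $\lim f(x^r)/s_r$. For convex components it can be strictly smaller than this limit, so lower bounds on $f(x^r)$ do not pass to $c$. The following lemma overcomes this difficulty.

LEMMA 2.4. *Let $f$ satisfy (1) and have a normalized EFE. Let $p\in\Omega$ and $a\in\mathbb R^n$ be such that $\langle a,d\rangle=0$ and*

$$\Phi(p,y)\ge-\langle a,y-p\rangle-\beta\|y-p\|^\alpha\qquad\text{for all }y\ge p. \tag{6}$$

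*Then $f_T(p+td)=f_T(p)$ for all $t\ge0$, and $c_j\ge0$ whenever $p_j+d_j>0$.*

*Proof.* By (2), the functions $t\mapsto f_i(p+td)$, $i\in T$, are nonincreasing. Thus $\pi(p,p+td)=0$, and (6) gives $h(p+td)-h(p)\ge-\beta t^{\alpha-1}$. Letting $t\to\infty$, we see that these functions are constant. In particular $c_T=0$.

Suppose now that $j\notin T$, $p_j>0$ and $c_j<0$. We construct points $y^r$ for which the pair $(x^r,y^r)$ violates (1).

*Step 1. Choice of the points.* Take $\eta>0$ with $p'=p-\eta e_j\in\Omega$, and put

$$K=\max_i|f_i(2p)-2f_i(p)|,\qquad C=2(1+\tau)\sqrt n\,K .$$

Choose $M>2\eta$ such that

$$M|c_j|/2\ge(1+\tau)C+2, \tag{7}$$

and let $\varepsilon=\eta/M<1/2$. We have

$$p+\varepsilon td=\varepsilon(Me_j+td)+(1-\varepsilon)\frac{p'}{1-\varepsilon},$$

and $f_T$ takes the value $f_T(p)$ at this point. By convexity there is therefore $L>0$ with

$$f_i(Me_j+td)\ge-L\qquad(i\in T,\ t\text{ large}). \tag{8}$$

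Choose $\delta\in(0,1/2]$ with $(1+\tau)\sqrt n\,L\delta\le1$, and define

$$t_r=(1-\delta)s_r,\qquad y^r=Me_j+t_rd,\qquad z^r=p+\varepsilon(x^r+t_rd).$$

All constants are now fixed, and $r$ is taken large.

*Step 2. We show that*

$$B_r:=\sum_{i\notin T}x_i^r\,f_i(y^r)^-\le Cs_r+o(s_r). \tag{9}$$

The essential point is that $C$ does not depend on $M$. Consider the convex combinations

$$p+\varepsilon x^r=(1-2\varepsilon)p+\varepsilon(2p)+\varepsilon x^r,\qquad z^r=\varepsilon x^r+\varepsilon y^r+(1-2\varepsilon)\frac{p'}{1-2\varepsilon}.$$

For $i\in S$ we have $f_i(x^r)<0$ and $c_i\le0$, so they give

$$f_i(z^r)\le f_i(p+\varepsilon x^r)\le f_i(p)+K\varepsilon,\qquad f_i(z^r)\le\varepsilon f_i(y^r)+O(1). \tag{10}$$

The vector $z^r-p$ is nonnegative, is supported in $S$, and has norm at most $2\varepsilon s_r$. By the first estimate in (10),

$$(1+\tau)\pi(p,z^r)\le C\varepsilon^2s_r .$$

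Let $N_r$ be the sum of the negative parts of the products $(z_i^r-p_i)(f_i(z^r)-f_i(p))$. Then $\Phi(p,z^r)=(1+\tau)\pi(p,z^r)-N_r$. Since $\langle a,d\rangle=0$, the right-hand side of (6) at $y=z^r$ is $o(s_r)$. Hence $N_r\le C\varepsilon^2s_r+o(s_r)$.

On the other hand, $x_i^r=o(s_r)$ for $i\notin T$. The second estimate in (10) therefore yields

$$N_r\ge\sum_{i\in S\setminus T}\varepsilon x_i^r\big(\varepsilon f_i(y^r)^--O(1)\big)=\varepsilon^2B_r-o(s_r).$$

This proves (9).

*Step 3. Estimate of $\Psi(x^r,y^r)$.* We have $f_j(y^r)=c_jt_r+o(s_r)$ and $t_r\ge s_r/2$. By (9) and (7),

$$\limsup x_j^r\le 2C/|c_j|<M .$$

Then (3) gives $f_j(x^r)\ge-\bar\mu M>f_j(y^r)$. So the index $j$ contributes nothing to $\pi(x^r,y^r)$, and its contribution to $\Psi(x^r,y^r)$ is

$$(M-x_j^r)f_j(y^r)=Mf_j(y^r)+x_j^rf_j(y^r)^- .$$

For $i\in T$ we have $x_i^r-y_i^r=\delta d_is_r+o(s_r)>0$, and for $i\notin T\cup\{j\}$ we have $y_i^r=0$. Thus $y_i^r\le x_i^r$ for every $i\ne j$, and $f_i(x^r)<0$ when this inequality is strict. The contribution of such an index is at most

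$$(1+\tau)(x_i^r-y_i^r)f_i(y^r)^- .$$

Summing, and using (7)–(9) and the choice of $\delta$, we obtain

$$\Psi(x^r,y^r)\le\tfrac12Mc_js_r+(1+\tau)\big(B_r+\sqrt n\,L\delta s_r\big)+o(s_r)\le-s_r+o(s_r).$$

But $\|y^r\|<s_r$, so (4) and (1) give $\Psi(x^r,y^r)\ge-\beta(2s_r)^\alpha$. This is a contradiction. □

THEOREM 2.1. *Let $f$ be a continuous $P(\tau,\alpha,\beta)$-map satisfying (C). The following statements are equivalent.*

*(a) $NCP(f)$ has a solution.*

*(b) $NCP(f)$ is feasible.*

*(c) For every $\varepsilon>0$ there is $z\ge0$ with $f_i(z)\ge-\varepsilon$ for all $i$.*

*(d) There is no pair $u\in\Omega$, $0\ne d\ge0$ such that*

$$f^\infty(d)\ge0,\qquad f_i^\infty(d)=0\ \text{ if }u_i+d_i>0,\qquad f_i(u)<0\ \text{ if }d_i>0. \tag{11}$$

*(e) There is no EFE for $f$.*

*Consequently, the set of all $q\in\mathbb R^n$ for which $NCP(f+q)$ is solvable is closed.*

*Proof.* The implications (a)⇒(b)⇒(c) are trivial, and (e)⇒(a) is Lemma 2.1.

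Assume (c), and let $(u,d)$ satisfy (11). With $T=\operatorname{supp}d$, choose $z\ge0$ such that $f_T(z)>f_T(u)$. Then (5) holds for $y=u$. By Lemma 2.3,

$$\Phi(z,u+td)\le t\big(h(u)-h(z)\big)+o(t),$$

where $h(u)<h(z)$. This contradicts Definition 2.2(ii), so (c)⇒(d).

Now let $f$ have a normalized EFE. Lemma 2.4 applies with $a=0$ and any strictly positive $p\in\Omega$, and gives $c\ge0$. By (2), $c_S=0$. Hence $(x^1,d)$ satisfies (11), which proves (d)⇒(e).

Finally, every $f+q$ satisfies the hypotheses of the theorem, and the set of $q$ for which (c) holds is closed. □

Statement (d) shows that in this class the existence of an EFE can always be certified by a single half-line $u+td$. The tests in [13] use half-lines as sufficient conditions. For $P_*$-maps, an equivalence of the type (a)⇔(e) is known without convexity; compare [17].

For quasi-$P_*$-maps, inequality (6) is not available at every point. We first move a feasible point out of $D$.

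LEMMA 2.5. *Let $\bar x$ be feasible, and let $\Psi(\bar x,y)\ge0$ for all $y\ge\bar x$. Then $\Omega$ contains a feasible point.*

*Proof.* For large $R$, the simplex $\Delta=\{y\ge\bar x:\sum_i(y_i-\bar x_i)=R\}$ lies in $\Omega$. By the Hartman–Stampacchia theorem [6], there is $y\in\Delta$ with $\langle y'-y,f(y)\rangle\ge0$ for all $y'\in\Delta$. Put $\nu=\min_kf_k(y)$. Then $f_i(y)=\nu$ whenever $y_i>\bar x_i$. If $\nu<0$, we get $\pi(\bar x,y)=0$ and $\Psi(\bar x,y)=\nu R<0$. Hence $\nu\ge0$, and $y$ is feasible. □

THEOREM 2.2. *Let $f$ be a continuous quasi-$P_*$-map satisfying (C). If $NCP(f)$ is feasible, then it has a solution.*

*Proof.* Suppose that there is no solution. Then at each feasible point $\bar x$, some $f_k(\bar x)$ is positive. Apply Definition 2.2(i) to $\bar x$ and $y+\varepsilon e_k$, and let $\varepsilon\downarrow0$. This gives

$$\Psi(\bar x,y)\ge0\qquad\text{for all }y\ge\bar x. \tag{12}$$

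By Lemma 2.5 we may fix a feasible $\bar x\in\Omega$. By Lemma 2.1 there is a normalized EFE, and by Lemma 2.2, $f_T(\bar x)=0$.

In view of (12), Lemma 2.4 applies at the point $\bar x$ with $a=f(\bar x)$. Put

$$\hat x=\bar x+d,\qquad E=\operatorname{supp}\hat x\supset T,\qquad u=x^1 .$$

The lemma gives $f_T(\hat x)=0$ and $c_E\ge0$. Let $W\subset\Omega$ be an open ball of the subspace $\mathbb R^E$, centered at $\hat x$, so small that $f_T(z)>f_T(u)$ for $z\in W$. Then

$$(u_k-z_k)c_k\le0\qquad(z\in W,\ k\in I), \tag{13}$$

because $u_k>z_k$ implies $k\in S$, while $u_k<z_k$ implies $k\in E$.

Lemma 2.3 and Definition 2.2(i) have the following consequence:

$$\text{if (5) holds and }h(y)<0,\text{ then }\langle y+td-z,f(z)\rangle\le0\text{ for all large }t. \tag{14}$$

*Step 1. The map $f_T$ is affine on $W$.* For $z\in W$ we may take $y=u$ in (14), which gives $h(z)\le0$. The convex function $h$ thus attains its maximum over $W$ at the center. So $h=0$ on $W$, and each $f_i$ with $i\in T$ is affine there. Write

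$$f_T(z)=G(z-\hat x)\qquad(z\in W),$$

where $G:\mathbb R^E\to\mathbb R^T$ is linear. Let $G_0$ be the restriction of $G$ to $\mathbb R^T$.

*Step 2. The maps $G$ and $G_0$ have the same range.* Let $z\in W$, and let $w\in\ker G_0$ be so small that $z\pm w\in W$. For $0<\varepsilon<1$ put $y=(1-\varepsilon)(z+w)+\varepsilon u$. By convexity,

$$f_T(y)\le(1-\varepsilon)f_T(z)+\varepsilon f_T(u)\le f_T(z),\qquad h(y)\le\varepsilon h(u)<0 .$$

Also $y_k-z_k=\varepsilon(u_k-z_k)$ for $k\notin T$. By (13), (14) and $h(z)=0$, we get $\langle y-z,f(z)\rangle\le0$. Letting $\varepsilon\downarrow0$, and repeating the argument with $-w$, we find $\langle w,f_T(z)\rangle=0$.

Hence the range of $G$ is orthogonal to $\ker G_0$. Its dimension is therefore at most $|T|-\dim\ker G_0=\operatorname{rank}G_0$, which proves the claim.

*Step 3. Conclusion.* By Step 2 there is $w\in\mathbb R^T$ with $Gw=G\hat x$. For small $\varepsilon>0$, the point

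$$z=\hat x+\frac{\varepsilon}{1-\varepsilon}(\hat x-w)$$

lies in $W$ and satisfies $f_T(z)=0$. Put

$$y=(1-\varepsilon)z+\varepsilon u=\hat x+\varepsilon(u-w).$$

Then $f_T(y)\le\varepsilon f_T(u)<0=f_T(\bar x)$. Moreover $(y_k-\bar x_k)c_k=\varepsilon u_kc_k\le0$ for $k\notin T$. By Lemma 2.3, $\Psi(\bar x,y+td)<0$ for large $t$. But $y+td\ge\bar x$ for large $t$, which contradicts (12). □

## 3. A Linear Programming Test for Monotone Problems

The preceding theorems reduce solvability to a system of reverse convex inequalities. We now show that for monotone maps all nonlinear inequalities of this system can be discarded.

Under (C), let $I_a$ be the set of indices $i$ for which $f_i$ coincides on $\Omega$ with an affine function $\ell_i$.

THEOREM 3.1. *Let $f$ be continuous and monotone on $\mathbb R^n_+$ and satisfy (C). Then $NCP(f)$ has a solution if and only if the linear system*

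$$x\ge0,\qquad \ell_i(x)\ge0\quad(i\in I_a) \tag{15}$$

*is consistent. Hence the vectors $q$ for which $NCP(f+q)$ is solvable form a convex polyhedron. This polyhedron is all of $\mathbb R^n$ if $I_a=\emptyset$.*

*Proof.* A solution $\bar x$ satisfies the hypothesis of Lemma 2.5, by monotonicity. So there is a feasible point in $\Omega$, and it satisfies (15).

Suppose that there is no solution, and take a normalized EFE. Lemma 2.4 applies with $a=0$ at every point of $\Omega$. Thus $c\ge0$, $c_S=0$, and $h(y+td)=h(y)$ for $y\in\Omega$ and $t\ge0$. For $x,y\in\Omega$, monotonicity at the points $y+td$ and $x$ reads

$$t\big(h(y)-h(x)\big)+\langle y-x,f(y+td)-f(x)\rangle\ge0 .$$

Divide by $t$ and let $t\to\infty$. The choice $x=y+e_k$ shows that every $c_k$ is finite. For general $x$ we then get

$$h(y)+\langle c,y\rangle\ge h(x)+\langle c,x\rangle .$$

So $h+\langle c,\cdot\rangle$ is constant on $\Omega$. Since $c_S=0$, its value is $h(x^1)<0$. It follows that $T\subset I_a$ and

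$$\sum_{i\in T}d_i\ell_i(x)=h(x^1)-\langle c,x\rangle<0\qquad\text{for all }x\ge0 .$$

Thus (15) is inconsistent. The remaining assertions follow because a projection of a polyhedron is a polyhedron. □

For instance, if $f$ is a rational quadratic map known to be monotone with convex components, then one linear program decides solvability in polynomial time.

We turn to the implicit problem for $f,g:\mathbb R^n\to\mathbb R^n$, in which the variable $x$ is unrestricted:

$$ICP(f,g):\quad\text{find }x\in\mathbb R^n\text{ with }g(x)\ge0,\ f(x)\ge0,\ \langle g(x),f(x)\rangle=0 .$$

The couple $(f,g)$ is *monotone* if $\langle g(x)-g(y),f(x)-f(y)\rangle\ge0$ for all $x,y\in\mathbb R^n$.

LEMMA 3.1. *Let $F:\mathbb R^m\to\mathbb R^m$ be continuous and monotone. Suppose that $H=\langle d,F\rangle$ satisfies $H(u+td)=H(u)$ for all $u$ and $t$. Then there is $c\in\mathbb R^m$ such that $H(u)=H(0)-\langle c,u\rangle$ and $F(u+td)=F(u)+tc$ for all $u$ and $t$.*

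*Proof.* Monotonicity at the pairs $(v+td,u)$ and $(u+td,v)$ gives

$$\langle v-u,F(u)-F(v+td)\rangle\le t\big(H(v)-H(u)\big)\le\langle v-u,F(v)-F(u+td)\rangle .$$

Letting $v\to u$, we see that $H$ is differentiable and that $F(u+td)=F(u)-t\nabla H(u)$. Monotonicity at $(u+td,v+td)$, for all real $t$, now forces $\langle u-v,\nabla H(u)-\nabla H(v)\rangle=0$. So $H$ is both convex and concave, and hence affine. □

THEOREM 3.2. *Let $(f,g)$ be a monotone couple whose components are convex on $\mathbb R^n$, and let $g$ be a homeomorphism of $\mathbb R^n$ onto itself. Then $ICP(f,g)$ has a solution if and only if the affine functions among $f_1,\dots,f_n,g_1,\dots,g_n$ are simultaneously nonnegative at some point.*

*Proof.* Necessity is clear. For sufficiency we solve the complementarity problem of the continuous monotone map $F=f\circ g^{-1}$. Its components need not be convex. We restrict it to a face of the orthant, in the manner of facial reduction [1].

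Consider the convex cone

$$\mathcal K=\{(d,c)\in\mathbb R^n_+\times\mathbb R^n_+:\ \langle d,f\rangle+\langle c,g\rangle\equiv0\}.$$

Choose $(d,c)\in\mathcal K$ for which $J=\operatorname{supp}c$ is largest. Then $\langle d,F(u)\rangle=-\langle c,u\rangle$. Monotonicity gives $\langle c,d\rangle\le0$, so $\langle c,d\rangle=0$. By Lemma 3.1,

$$F(u+td)=F(u)+tc. \tag{16}$$

Let $V=\mathbb R^{I\setminus J}$ and $V_+=V\cap\mathbb R^n_+$. The functions $g_j$ with $j\in J$ are affine, so $X=g^{-1}(V)$ is an affine subspace.

It suffices to solve the reduced problem

$$u\in V_+,\qquad F_{I\setminus J}(u)\ge0,\qquad\langle u,F(u)\rangle=0. \tag{17}$$

Indeed, (16) then gives $F(u+td)\ge0$ for large $t$, and $\langle u+td,F(u+td)\rangle=0$.

Suppose that (17) has no solution. By Lemma 2.1 it has an EFE, from which we extract a sequence $u^r\in V_+$ with $u^r/\|u^r\|\to d'$. Put $H=\langle d',F\rangle$, so that $H(u^r)<0$ for large $r$. For $v\in V_+$ and large $r$, monotonicity and (4) give

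$$\langle u^r-v,F(v)\rangle\le\langle u^r-v,F(u^r)\rangle<0 .$$

Hence $H\le0$ on $V_+$.

We claim that $H$ is nonincreasing on $V$ in every coordinate. Let $x,y\in X$ satisfy $g_i(y)>g_i(x)$ for all $i\notin J$. By convexity, $g(y+t(y-x))\in V_+$ for large $t$. The convex function $t\mapsto\langle d',f(y+t(y-x))\rangle$ is then bounded above as $t\to\infty$, and so it is nonincreasing. Thus $H(g(y))\le H(g(x))$, and the claim follows by continuity.

By monotonicity, $H$ is also nondecreasing in the direction $d'$. It is therefore constant in that direction on $V$. Lemma 3.1, applied in $V$, gives

$$H(u)=\gamma-\langle c',u\rangle\quad(u\in V),\qquad c'\in V_+,\quad\gamma\le0,\quad\langle c',d'\rangle=0 .$$

The convex function $\langle d',f\rangle+\langle c',g\rangle$ is constant on $X$. Hence it is constant on each translate of $X$ [14, Theorem 8.6]. These translates are the level sets of $g_J$, so $H(u)+\langle c',u\rangle$ depends only on $u_J$. In particular, $H$ is constant in the direction $d'$ on all of $\mathbb R^n$. A second application of Lemma 3.1 gives $H(u)=\gamma-\langle c'',u\rangle$ on $\mathbb R^n$, where $c''$ agrees with $c'$ outside $J$.

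For large $\lambda$, all coefficients in the identity

$$\langle d'+\lambda d,f\rangle+\langle c''+\lambda c,g\rangle\equiv\gamma$$

are nonnegative, and those of the $g_j$ with $j\in J$ are positive. Each function with a positive coefficient is affine. Our hypothesis thus gives $\gamma\ge0$, so $\gamma=0$ and the coefficients form an element of $\mathcal K$. The maximality of $J$ implies $c'=0$. Then $H=0$ on $V$, which contradicts $H(u^r)<0$. □

## 4. Examples

The first two examples are of the type introduced by Megiddo [11].

EXAMPLE 4.1 (*Concave components do not suffice*). Let

$$f(x)=\Big(x_1+1,\ -\frac{(x_1-1)^2}{1+x_2}\Big).$$

Both components are concave on $\mathbb R^2_+$. With $\sigma=(x_1-1)/(1+x_2)$ we have $\langle v,f'(x)v\rangle=(v_1-\sigma v_2)^2$, so $f$ is monotone. The point $(1,0)$ is feasible. A solution must have $x_1=0$, because $f_1>0$, and then $f_2<0$. Thus the hypothesis which makes the feasible set convex does not give solvability.

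EXAMPLE 4.2 (*Quasiconvex components do not suffice*). Put $m=(1-x_1)^+$ and

$$f(x)=(x_1+1,\ -m^2e^{-x_2}).$$

The function $-f_2$ is log-concave, so $f_2$ is quasiconvex. On $\mathbb R^2_+$ we have $\langle v,f'(x)v\rangle\ge(v_1+me^{-x_2}v_2)^2$, so $f$ is monotone. As before, $(1,0)$ is feasible and there is no solution.

EXAMPLE 4.3 (*The constants in Definition 2.2*). The map $(e^{-x_2},\,x_1-1)$ has convex components. For an increment $v$, its two products are $-e^{-\xi}v_1v_2$ and $v_1v_2$, where $\xi$ is an intermediate value of $x_2$. It is therefore a $P_*$-map on every bounded set. Its problem is strictly feasible and unsolvable, so $\tau$ must be uniform.

The map

$$\big(x_1+x_2-1,\ \ x_2+1,\ \ e^{-x_1}-\tfrac12\big)$$

has convex components and is the sum of a monotone map and a bounded map. It thus satisfies Definition 2.2(ii) with $\alpha=1$. The point $(0,2,0)$ is strictly feasible. The first two rows force $(x_1,x_2)=(1,0)$ at a solution, and there the third row is negative. Hence $\alpha<1$ is needed in Theorem 2.1.

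EXAMPLE 4.4 (*Theorem 3.1 does not extend to $P_*$-maps*). Let $\varphi(t)=t+\log(1+e^t)$ and

$$f(x)=\big(\varphi(x_1-x_2),\ \varphi(x_2-x_1)\big).$$

For an increment $v$, the products are $\theta_1v_1(v_1-v_2)$ and $\theta_2v_2(v_2-v_1)$, with $\theta_1,\theta_2\in[1,2]$. So $f$ is a $P_*$-map with $\tau=1$. Its components are convex, and neither is affine. By Theorem 2.1, $NCP(f+q)$ is solvable exactly when

$$\varphi^{-1}(-q_1)+\varphi^{-1}(-q_2)\le0 .$$

This set is closed but not convex, since $\varphi^{-1}$ is strictly concave. On its boundary the problem has no strictly feasible point, so the theorems of [16] that assume strict feasibility do not apply.

## 5. Final Remarks

For maps satisfying (C), feasibility and solvability coincide in both classes of Zhao and Isac. The equivalence with the absence of an EFE does not carry over from Theorem 2.1 to quasi-$P_*$-maps. Indeed, $f(x)=-x$ is quasimonotone on $\mathbb R_+$ and has both a solution and an EFE.

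The extension of the existence tests to the implicit problem was left open in [13]. Theorem 3.2 gives an exact test only for monotone couples in which $g$ is a homeomorphism of $\mathbb R^n$. Some condition on $g$ is necessary, as $f=1$, $g=e^x$ shows for $n=1$. We do not know whether feasibility implies solvability for the implicit problem when monotonicity of the couple is weakened to the $P_*$ inequality.
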